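# MINIMAX ESTIMATION OF A VARYING COEFFICIENT WITH MEASUREMENT ERROR AND ROUGH NUISANCE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of one coefficient in a varying coefficient model whose $d$-dimensional index is observed with classical error. This coefficient has Hölder smoothness $p$, the other coefficients have smoothness $a\le p$, and the conditional projection of its regressor on the other regressors has smoothness $b$. The density of the index need not be smooth. For known ordinary smooth errors with independent coordinates and total order $\alpha$, and whenever $1/(a+b)\le 1/p+2/d$, the minimax rate is $n^{-1/\kappa}$, where
$$\kappa=\max\Big\{2+\frac{2\alpha+d}{p},\ \ 2+\frac dp+\frac{2(\alpha-\min\{a,b\})}{a+b},\ \ 1+\frac d{2p}+\frac{4\alpha+d}{2(a+b)}\Big\}.$$
For $\alpha>0$, and with no restriction on $a+b$, we obtain a necessary and sufficient condition for estimating the coefficient as quickly as if the others were known. For known supersmooth errors of order $\gamma$, the minimax rate is $(\log n)^{-\min\{p,a+b\}/\gamma}$. With a scalar index and a repeated measurement, the rate $n^{-1/\kappa}$ is also attained for an unknown, possibly asymmetric error of order $\alpha>1/2$. This last result requires regularity conditions on the error and $\alpha+1/2$ Sobolev derivatives of the density-weighted conditional moments.

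## 1. INTRODUCTION

In the varying coefficient model of Hastie and Tibshirani (1993), interest often centres on a single coefficient. Separating it from the rest, write
$$Y=D\,\theta(W^*)+Z'g(W^*)+U,\qquad E[U|D,Z,W^*]=0. \tag{1.1}$$
For example, if $D$ is a binary treatment, $Z=1$, and $W^*$ contains the confounders, then $\theta$ is the conditional average treatment effect and $g$ is the mean untreated outcome. The effect $\theta$ may be much smoother than the baseline $g$.

Dong, Otsu and Taylor (2019) developed deconvolution estimators for this model when only $W=W^*+\epsilon$ is observed. Their theory assigns one degree of smoothness to all coefficients, to the density of $W^*$, and to the conditional moments of the regressors. They also observe that different coefficients may call for different bandwidths, whereas their estimator admits only one. This raises a basic question. Can each coefficient be estimated at the rate given by its own smoothness, or does measurement error pass the roughness of one coefficient on to the others?

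In this paper, we answer this question for known ordinary smooth and supersmooth errors with independent coordinates. Let $p$ and $a\le p$ be the smoothness of $\theta$ and $g$. Let $b$ be the smoothness of the conditional projection of $D$ on $Z$, which in the example is the propensity score. Without measurement error, $\theta$ can be estimated at the oracle rate, that is, as if $g$ were known, when
$$\frac1{a+b}\le\frac1p+\frac2d. \tag{1.2}$$
For $d=1$ this holds whenever $a+b\ge1/2$. We determine the minimax rate under ordinary smooth error throughout (1.2), and under supersmooth error without this restriction. For ordinary smooth error of order $\alpha>0$, whether or not (1.2) holds, the oracle rate is attainable if and only if
$$\frac{\min\{a,b\}}{\alpha}+\frac{a+b}{p}\ge1\qquad\text{and}\qquad\frac1{a+b}\le\frac1p+\frac2{4\alpha+d}. \tag{1.3}$$
The second inequality tightens (1.2). The first has no error-free counterpart, and it shows that the two nuisance functions no longer matter only through their total smoothness.

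The error-free problem has been studied extensively. Fan and Zhang (1999) showed that a common bandwidth is suboptimal when coefficients differ in smoothness, and that a two-step procedure can recover the oracle rate. Building on the theory of functionals in Robins *et al.* (2009), Kennedy *et al.* (2024) proved that the oracle rate is unattainable when (1.2) fails, and matched their lower bound under conditions on the covariate density. Hou and Li (2026) study the role of that density, and Liu and Neykov (2026) consider global losses. All these papers observe the index exactly.

With measurement error, Fan and Truong (1993) found the optimal rates for a single regression function, and Delaigle, Fan and Carroll (2009) introduced local polynomial estimators. Liang (2000) and Lee, Han and Park (2018) gave upper bounds for constant coefficients when the nonparametric component is mismeasured. Han and Park (2018) treated additive models, and Butucea (2007) treated quadratic functionals of a density. To our knowledge, this literature contains neither the minimax rate for a varying coefficient with rougher nuisance coefficients nor a characterisation of its oracle property.

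Two constructions drive our results. The estimator is a local version of Robinson's (1988) partialling out. It writes local partial covariances as determinants and estimates each row from a separate subsample, which avoids inverting a noisy deconvolved matrix at the fine scale. Related uses of multiple sample splits and of determinants to remove bias appear in Newey and Robins (2018) and Dereziński and Mahoney (2019). The lower bound uses the localised nuisance perturbations of Kennedy *et al.* (2024). Their comparison of mixtures rests on a partition of the sample space, which convolution destroys. We instead give the perturbations random phases and integrate by parts in the phases, in the manner of Stein's method.

Section 2 treats a known error distribution. Section 3 treats an unknown and possibly asymmetric distribution with a repeated measurement. Section 4 gives examples, and Section 5 concludes. All proofs are in the appendices.

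## 2. CASE OF KNOWN ERROR DISTRIBUTION

**2.1. Setup and estimator.** Let $X=(D,Z')'\in\mathbb R^k$ with $k\ge2$, and let $W^*\in\mathbb R^d$ have density $f$. We observe $n$ independent copies of $(Y,X,W)$, where (1.1) holds, $W=W^*+\epsilon$, and $\epsilon$ is independent of $(Y,X,W^*)$ with characteristic function $\varphi$. The target is $\theta(w^*)$ at a given point $w^*$. We write $F^{\rm ft}(t)=\int e^{it'w}F(w)dw$.

The estimator uses a bandwidth $h$ for $\theta$ and a bandwidth $\eta\le h$ for removing $g$. Let $K\ge0$ be a Schwartz function with $\int K=1$ and $K^{\rm ft}$ supported in the unit ball. For $u\in\mathbb R^d$, define
$$z_u=\frac{W^*-u}{\eta},\qquad R_u=Z\otimes(z_u^j)_{|j|<\max\{a,b\}}\in\mathbb R^q,\qquad\langle A\rangle_u=E[\eta^{-d}K(z_u)A],$$
where $j$ is a multi-index. For a scalar random variable $V$, put
$$\Gamma(u)=\langle R_uR_u'\rangle_u,\qquad M(u;V)=\begin{pmatrix}\langle DV\rangle_u&\langle DR_u'\rangle_u\\ \langle R_uV\rangle_u&\Gamma(u)\end{pmatrix}.$$
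The ratio $\det M(u;V)/\det\Gamma(u)$ is the local cross moment of $D$ and $V$ after $R_u$ has been partialled out.

Let $P(v)=(v^j)_{|j|<p}$, with first entry $1$. Put $\bar u=(u-w^*)/h$ and $V_l=D\,P_l((W^*-w^*)/h)$. Since $(W^*-w^*)/h=\bar u+(\eta/h)z_u$, each entry of $M(u;Y)$ and $M(u;V_l)$ is a linear combination, with coefficients polynomial in $(\bar u,\eta/h)$, of *elementary moments*
$$S(u)=\langle Vz_u^j\rangle_u,\qquad V\text{ an entry of }XX'\text{ or }XY.$$
Following Delaigle, Fan and Carroll (2009), set $K_j(z)=z^jK(z)$ and
$$\mathbb K_j(x)=(2\pi)^{-d}\int e^{it'x}\frac{K_j^{\rm ft}(-\eta t)}{\varphi(t)}dt. \tag{2.1}$$
Then $E[\mathbb K_j(W-u)|Y,X,W^*]=\eta^{-d}K_j(z_u)$. Hence a sample average of $V\mathbb K_j(W-u)$ is unbiased for $S(u)$.

Form $2q+2$ disjoint groups of $N=\lfloor n/(2q+2)\rfloor$ observations. Construct $\hat M(u;V)$ by estimating its $q+1$ rows from the first $q+1$ groups, one group for each row. Construct $\hat\Gamma(u)$ in the same way from the next $q$ groups. The last group is reserved for Section 3. Because the rows are independent, $\det\hat M$ is unbiased for $\det M$.

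Let $\hat\nu(u)$ be the reciprocal of the point of $[c_1,1/c_1]$ nearest to $\det\hat\Gamma(u)$, where $c_1>0$ is a small constant. Let $\omega$ be a $C^\infty$ probability density supported in the unit ball, and put $\omega_h(u)=h^{-d}\omega(\bar u)$. Define
$$\hat A_{il}=\int\omega_h(u)\hat\nu(u)P_i(\bar u)\det\hat M(u;V_l)du,\qquad\hat B_i=\int\omega_h(u)\hat\nu(u)P_i(\bar u)\det\hat M(u;Y)du.$$
The estimator is
$$\hat\theta(w^*)=(\hat A^{-1}\hat B)_1, \tag{2.2}$$
and is set to zero if $\hat A$ is singular.

**2.2. Asymptotic properties.** For $s>0$, let $\mathcal H(s,L)$ consist of the functions on $\mathbb R^d$ whose derivatives of order less than $s$ are bounded by $L$, the highest of these being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal H(0,L)$ consist of the measurable functions bounded by $L$. Vector functions are treated componentwise. Fix $p\ge a>0$ and $b\ge0$.

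**Assumption M.**

(1): $E[1+|X|^4+Y^4|W^*=w]f(w)\le L$ for all $w$.

(2): $\lambda_{\min}(E[XX'|W^*=w]f(w))\ge1/L$ for $|w-w^*|\le1/L$.

(3): $\theta\in\mathcal H(p,L)$, $g\in\mathcal H(a,L)$, and $E[Z\{D-Z'r(W^*)\}|W^*]=0$ for some $r\in\mathcal H(b,L)$.

The density $f$ need not be continuous. When $b=0$, the distribution of $(X,W^*)$ is subject to no smoothness condition at all.

An estimator $\check\theta$ *attains* the rate $\delta_n$ over a class if $\check\theta-\theta(w^*)=O_p(\delta_n)$ uniformly over that class. We call $\delta_n$ a *lower bound* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup\ \Pr\{|\check\theta-\theta(w^*)|\ge c\delta_n\}\ge1/4,$$
where the infimum is over all estimators and the supremum is over the class. In every statement involving a lower bound, $L$ is a sufficiently large constant. In every upper bound, $c_1$ and then $c_0$ are sufficiently small constants, depending only on the class and the kernels.

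Consider first ordinary smooth errors.

**Assumption OS.** The coordinates of $\epsilon$ are independent, with Lipschitz characteristic functions $\varphi_1,\dots,\varphi_d$. For some $\alpha_l\ge0$ and $c,C>0$, and for almost all $t$,
$$c(1+|t|)^{-\alpha_l}\le|\varphi_l(t)|,\qquad|\varphi_l(t)|+|\varphi_l'(t)|\le C(1+|t|)^{-\alpha_l}.$$

These conditions are of the type used by Fan (1991) and cover Laplace and gamma errors. A correctly measured coordinate has $\alpha_l=0$, so the index may mix noisy and exact variables. From now on, write $\alpha=\sum_l\alpha_l$, $s=a+b$, $m=\min\{a,b\}$, and
$$\kappa_1=2+\frac{2\alpha+d}p,\qquad\kappa_2=2+\frac dp+\frac{2(\alpha-m)}s,\qquad\kappa_3=1+\frac d{2p}+\frac{4\alpha+d}{2s}.$$
Let $\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}$ and $\delta=n^{-1/\kappa}$.

**Theorem 1.** *Suppose that Assumption OS and (1.2) hold, and consider the class defined by Assumption M.*

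*(i): With $h=\delta^{1/p}$ and $\eta=c_0\delta^{1/\min\{s,p\}}$, the estimator (2.2) attains the rate $n^{-1/\kappa}$.*

*(ii): The rate $n^{-1/\kappa}$ is a lower bound. This remains true when $f$ is fixed at a certain known analytic density.*

The proof bounds the estimation error by a multiple of
$$h^p+\eta^{a+b}+\frac{h^{-\alpha}}{\sqrt{nh^d}}+\frac{\eta^{m-\alpha}}{\sqrt{nh^d}}+\frac{\eta^{-2\alpha}}{n\sqrt{h^d\eta^d}}.$$
The first two terms are biases, and the last three produce $\kappa_1$, $\kappa_2$ and $\kappa_3$. The third term is the usual cost of deconvolution. The fourth arises because the influence function contains $r$ and $g$, so deconvolution amplifies their roughness too. The fifth is the noise in estimating their product. Its analogue for a density appears in Butucea (2007).

When $g$ is known, the minimax rate is the oracle rate $n^{-1/\kappa_1}=n^{-p/(2p+2\alpha+d)}$. The next result characterises when it survives, and does not assume (1.2).

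**Corollary 1.** *Suppose that Assumption OS holds with $\alpha>0$. Some estimator attains $n^{-p/(2p+2\alpha+d)}$ over the class defined by Assumption M if and only if (1.3) holds.*

Two special cases are informative. If $b=0$, then (1.3) forces $a=p$. Thus, without smoothness of the design, any extra roughness in the other coefficients slows the estimation of $\theta$. Also, (1.3) holds for every $p$ if and only if $\min\{a,b\}\ge\alpha$ and $a+b\ge2\alpha+d/2$.

For supersmooth errors we use the following condition.

**Assumption SS.** The coordinates of $\epsilon$ are independent, with Lipschitz characteristic functions. For some positive $c,C,\mu_0,\mu_1,\gamma$, almost everywhere,
$$|\varphi(t)|\ge ce^{-\mu_0|t|^\gamma},\qquad|\varphi_1(t_1)|+|\varphi_1'(t_1)|\le Ce^{-\mu_1|t_1|^\gamma}.$$

Only one coordinate has to be supersmooth. Gaussian errors have $\gamma=2$.

**Theorem 2.** *Suppose that Assumption SS holds, and consider the class defined by Assumption M.*

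*(i): With $\eta=(4\mu_0/\log n)^{1/\gamma}$ and $h=\eta/c_0$, the estimator (2.2) attains the rate $(\log n)^{-\min\{p,a+b\}/\gamma}$.*

*(ii): This rate is a lower bound.*

In this case the oracle rate $(\log n)^{-p/\gamma}$ survives exactly when $a+b\ge p$.

## 3. CASE OF UNKNOWN ERROR DISTRIBUTION

**3.1. Setup and estimator.** Let $d=1$. Suppose that $\varphi$ is unknown and that we also observe $W^r=W^*+\epsilon^r$. Here $\epsilon$ and $\epsilon^r$ are independent and identically distributed with mean zero, and they are jointly independent of $(Y,X,W^*)$.

Put $\Delta=W-W^r$. When $\varphi$ has no zeros, write $\varphi=\rho^{1/2}e^{i\Theta}$ with $\Theta$ continuous and $\Theta(0)=0$. Since $E[(W-EW)e^{it\Delta}]=-i\varphi'(t)\overline{\varphi(t)}$, taking real parts gives
$$\rho(t)=E\cos(t\Delta),\qquad\Theta'(t)=\frac{\mathrm{Cov}(W,\cos(t\Delta))}{\rho(t)}. \tag{3.1}$$
This is a form of the variant of Kotlarski's identity used by Evdokimov (2010). Unlike the formula of Li and Vuong (1998), it does not divide by the characteristic function of $W^*$.

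From the reserved group, compute the sample mean $\bar\rho(t)$ of $\cos(t\Delta)$ and the sample covariance $\hat\mu(t)$ of $W$ and $\cos(t\Delta)$, with divisor $N$. With $\rho_0(t)=L^{-2}(1+|t|)^{-2\alpha}$, define
$$\hat\rho=\max\{\bar\rho,\rho_0/2\},\qquad\hat\Theta(t)=\int_0^t\frac{\hat\mu(v)}{\hat\rho(v)}dv,\qquad\hat\varphi=\hat\rho^{1/2}e^{i\hat\Theta}.$$
Let $\tilde\theta(w^*)$ be the estimator (2.2) with $\hat\varphi$ in place of $\varphi$ in (2.1).

**3.2. Asymptotic properties.** Fix $\alpha>1/2$.

**Assumption R.**

(1): $|\varphi(t)|\ge L^{-1}(1+|t|)^{-\alpha}$ and $|\varphi'(t)|\le L|\varphi(t)|$ for all $t$.

(2): $\mathrm{Var}(W)\le L$, and the measure $A\mapsto E[(1+\epsilon^2)1\{\Delta\in A\}]$ has a density bounded by $L$.

(3): For each entry $V$ of $XX'$ or $XY$, the function $F_V=E[V|W^*=\cdot]f$ is square-integrable, and $\int(1+|t|)^{2\alpha+1}|F_V^{\rm ft}(t)|^2dt\le L$.

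For large $L$, the conditions on the error hold for centred asymmetric Laplace distributions with $\alpha=2$, and for centred gamma distributions with shape $\alpha$. The characteristic function of $W^*$ may vanish. The smoothness required in (3) depends on the error but not on $p$.

**Theorem 3.** *Let $d=1$ and $\alpha>1/2$, and suppose that (1.2) holds.*

*(i): With the bandwidths of Theorem 1, $\tilde\theta(w^*)$ attains the rate $n^{-1/\kappa}$ over the class defined by Assumptions M and R.*

*(ii): For estimators based on $(Y,X,W,W^r)$, the rate $n^{-1/\kappa}$ is a lower bound over the class defined by Assumptions M and R (1)-(2), even if the error distribution is revealed.*

*(iii): If $\min\{a,b\}>\alpha+1/2$, the minimax rate over the class defined by Assumptions M and R is $n^{-p/(2p+2\alpha+1)}$.*

Part (ii) shows that a second measurement does not remove the losses found in Theorem 1. Under the conditions of (iii), the rate is the same as if both $g$ and the error distribution were known, however large $p$ is. The requirement on $\min\{a,b\}$ is within half a derivative of what is necessary for this to hold for all $p$.

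For comparison, the variance bound in Theorem 3 of Dong, Otsu and Taylor (2019) is $n^{-1}h^{-(4\alpha_w+2\alpha+4)}$, where $\alpha_w$ is the decay order of the characteristic function of $W^*$. Other bounds for density estimation without symmetry are given by Comte and Kappus (2015), Kurisu and Otsu (2022), and Chen and Zhang (2025). For symmetric errors, Delaigle, Hall and Meister (2008) obtained known-error rates under a similar half-derivative condition.

## 4. EXAMPLES

Table 1 evaluates Theorem 1 for a scalar index with Laplace error, so that $d=1$ and $\alpha=2$. Every row satisfies (1.2). Without measurement error, not knowing $g$ would therefore leave the rate unchanged in all four cases.

TABLE 1. Minimax rates under Laplace error.

| $(p,a,b)$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | Oracle rate | Minimax rate |
|---|---|---|---|---|---|
| $(4,2,1)$ | 13/4 | 35/12 | 21/8 | $n^{-4/13}$ | $n^{-4/13}$ |
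| $(4,2,0)$ | 13/4 | 17/4 | 27/8 | $n^{-4/13}$ | $n^{-4/17}$ |
| $(8,1,1)$ | 21/8 | 25/8 | 53/16 | $n^{-8/21}$ | $n^{-16/53}$ |
| $(8,2,0)$ | 21/8 | 33/8 | 53/16 | $n^{-8/21}$ | $n^{-8/33}$ |

The first two rows take four derivatives for the target and two for the other coefficients, as in Fan and Zhang (1999). For this pair, the oracle property holds exactly when $b\ge2/3$. The last two rows share the same $p$ and $a+b$ but have different rates. Each of the three exponents is the largest in some row.

## 5. CONCLUSION

Measurement error in the index can transfer roughness from one coefficient to another. For known errors satisfying Assumption OS with $\alpha>0$, or Assumption SS, we have characterised when this slows estimation. We have also found the minimax rate, subject to (1.2) in the ordinary smooth case. Three problems remain open: the exact ordinary smooth rate outside (1.2), the exact rate for unknown errors without Assumption R (3), and adaptation to unknown smoothness.

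## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** We take $w^*=0$ and $n$ large. Constants $c,C>0$ may change from line to line and are uniform over the class. Put $\Phi_n=\eta^{-2\alpha}$ in the ordinary smooth case and $\Phi_n=n^{1/2}$ in the supersmooth case. For the bandwidths of the estimator, $|\varphi(t)|^{-2}\le C\Phi_n$ on $|t|\le1/\eta$. Define
$$v_n=\frac{\Phi_n}{n\eta^d},\qquad\|G\|_{\alpha,\eta}^2=\int_{|t|\le1/\eta}(1+|t|)^{2\alpha}|G^{\rm ft}(t)|^2dt.$$

**A.1. Proof of Theorem 1 (i).**

*Step 1: bandwidths.* We have $\eta\le c_0h$ and $h^p+\eta^s\le2\delta\le C\eta^m$. We claim that
$$v_n\le C,\qquad v_n(\eta/h)^d\to0,\qquad\frac{h^{-2\alpha}+\eta^{2(m-\alpha)}}{nh^d}\le C\delta^2,\qquad\frac{\Phi_nv_n}{nh^d}\le C\delta^2. \tag{A.1}$$
If $s\ge p$, then $\kappa=\kappa_1$, $\eta\asymp h$ and $v_n\asymp\delta^2$, and all four statements follow. If $s<p$, then $\eta/h\to0$. Condition (1.2) is equivalent to $\kappa_3\ge(2\alpha+d)/s$, which gives the first two statements. The third follows from $\kappa\ge\max\{\kappa_1,\kappa_2\}$, and the fourth from $\kappa\ge\kappa_3$.

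*Step 2: population quantities.* Let $|u|\le h$, and drop the subscript $u$ from $R_u$ and $\langle\cdot\rangle_u$. All elementary moments are bounded by Assumption M (1). A linear combination of $(D,R')$ with a unit coefficient vector equals $x_0D+Z'x(z_u)$ for a polynomial vector $x(\cdot)$. By Assumption M (2), its weighted second moment is at least
$$L^{-1}\int_{|z|\le1}K(z)\{x_0^2+|x(z)|^2\}dz\ge c,$$
because $K$ is analytic and hence positive almost everywhere. Thus the eigenvalues of $M(u;D)$ and $\Gamma(u)$ lie in $[c,C]$, with constants that do not depend on $c_0$ or $c_1$. Choose $c_1$ so that $\det\Gamma(u)\in[c_1,1/c_1]$, and put $\nu=1/\det\Gamma$.

Let $Q(w)=P(w/h)'\theta^\circ$ be the Taylor polynomial of $\theta$ at zero. Then $\theta^\circ_1=\theta(0)$ and $|\theta^\circ|\le C$. Put $V^\circ=Y-DQ(W^*)$ and $M=M(u;V^\circ)$.

Let $r_u$ and $g_u$ be the Taylor polynomials of $r$ and $g$ at $u$, containing the terms of degree less than $b$ and $a$, respectively. In particular $r_u=0$ if $b=0$. Write $Z'r_u(W^*)=R'\bar r(u)$ and $Z'g_u(W^*)=R'\bar g(u)$. The nonzero entries of $\bar r(u)$ are components of $\eta^{|j|}\partial^jr(u)/j!$, and likewise for $\bar g(u)$. Define
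$$\check D=D-R'\bar r=\{D-Z'r(W^*)\}+Z'(r-r_u)(W^*),$$
$$\check V=V^\circ-R'\bar g=U+D(\theta-Q)(W^*)+Z'(g-g_u)(W^*).$$
The Taylor remainders of $r$, $g$ and $\theta$ at $W^*$ are at most $C\eta^b|z_u|^b$, $C\eta^a|z_u|^a$ and $Ch^p(1+|z_u|)^p$. The conditional moment restrictions in (1.1) and Assumption M (3) therefore give
$$\langle R\check D\rangle=O(\eta^b),\qquad\langle R\check V\rangle=O(\eta^a+h^p),\qquad\langle\check D\check V\rangle=O(h^p+\eta^s).$$
Row and column operations now show that
$$\sigma(u):=\nu\det M=\langle\check D\check V\rangle-\langle\check DR'\rangle\Gamma^{-1}\langle R\check V\rangle=O(h^p+\eta^s). \tag{A.2}$$
Moreover,
$$\beta_D:=\Gamma^{-1}\langle RD\rangle=\bar r+O(\eta^m),\qquad\beta_V:=\Gamma^{-1}\langle RV^\circ\rangle=\bar g+O(\eta^m).$$
Differentiating the Schur complement formula for $\det M$ gives its cofactor matrix:
$$\nu\,\mathrm{cof}M=\begin{pmatrix}1\\-\beta_D\end{pmatrix}\begin{pmatrix}1\\-\beta_V\end{pmatrix}'+\sigma\begin{pmatrix}0&0\\0&\Gamma^{-1}\end{pmatrix}. \tag{A.3}$$

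Let $1\le\tau\le1/\eta$. Fix a Schwartz kernel whose Fourier transform equals one near zero and is supported in $|t|\le1/4$, and rescale it to bandwidth $1/\tau$. Convolution with it approximates $\eta^{|j|}\partial^jr$ uniformly within $C\eta^{|j|}\tau^{|j|-b}\le C\tau^{-m}$. The same argument applies to $g$. By (A.2) and (A.3), each entry of $\nu\,\mathrm{cof}M$ is therefore within $C\tau^{-m}$, on $|u|\le h$, of a function on $\mathbb R^d$ that is bounded by $C$ and has spectrum in $|t|\le\tau/2$. So Lemma 2 applies to these entries.

*Step 3: the numerator.* Define $\hat M(u;V^\circ)$ by linearity in the first column, and let $\Xi=\hat M(u;V^\circ)-M$. Then
$$\hat B-\hat A\theta^\circ=\int\omega_hP(\bar u)\,\hat\nu\det(M+\Xi)\,du=T_0+T_1+T_2+T_3,$$
where
$$T_0=\int\omega_hP\hat\nu\det M,\qquad T_1=\int\omega_hP\nu\sum_{i,l}(\mathrm{cof}M)_{il}\Xi_{il},\qquad T_2=\int\omega_hP(\hat\nu-\nu)\sum_{i,l}(\mathrm{cof}M)_{il}\Xi_{il},$$
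and $T_3$ collects the terms containing at least two entries of $\Xi$. In each such term, the entries come from distinct rows and have a bounded coefficient.

By (A.2), $|T_0|\le C(h^p+\eta^s)$. Absorbing polynomials in $\bar u$ into $\omega$, Lemmas 1 and 2 give
$$E|T_1|^2\le C(nh^d)^{-1}(h^{-2\alpha}+\eta^{2(m-\alpha)}).$$
The rows of $\hat\Gamma$ are independent and $v_n\le C$. Hence Lemma 1 gives
$$E(\hat\nu-\nu)^2\le CE(\det\hat\Gamma-\det\Gamma)^2\le Cv_n.$$
Since $\hat\nu$ is bounded and independent of $\Xi$, we may apply Lemma 1 conditionally on $\hat\nu$ to obtain
$$E|T_2|^2+E|T_3|^2\le C\Phi_nv_n/(nh^d).$$
By (A.1), $\hat B-\hat A\theta^\circ=O_p(\delta)$.

*Step 4: the denominator.* Let $\bar A$ be $\hat A$ with $M$ in place of $\hat M$. Lemma 1 gives $E|\hat A-\bar A|^2\le Cv_n(\eta/h)^d\to0$. Also,
$$\det M(u;V_l)=P_l(\bar u)\det M(u;D)+O(\eta/h).$$
Thus $\bar A$ is within $Cc_0/c_1$ of the matrix $\int\omega_h\hat\nu\det M(u;D)PP'du$, whose smallest eigenvalue is at least $cc_1$. For small $c_0$, the inverse $\hat A^{-1}$ is therefore bounded with probability tending to one. Step 3 completes the proof. $\square$

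**A.2. Proof of Theorem 1 (ii).**

*Step 1: a submodel.* Let $f(w)=\prod_lf_1(w_l)$, where
$$f_1(x)=\frac{\cosh1-\cos x}{\pi\sinh1\,(1+x^2)}. \tag{A.4}$$
Its Fourier transform is $\{e^{-|t|}\cosh1-(e^{-|t-1|}+e^{-|t+1|})/2\}/\sinh1$. This equals one at zero and vanishes for $|t|\ge1$. Also $f_1(x)\asymp(1+x^2)^{-1}$.

Take $Z_1=1$. Let any other components of $Z$ be independent random signs with zero coefficients; they carry no information and will be ignored. For scalar functions $r,g,\theta$ bounded by $1/4$, give $(D,Y,W^*)$ the density
$$\frac f4(1+xr)\{1+y(x\theta+g)\}=\frac f4\{1+xr+y(g+r\theta)+xy(\theta+rg)\},\qquad x,y\in\{-1,1\}. \tag{A.5}$$
Then (1.1) and Assumption M (1)-(2) hold, $r$ is the projection coefficient, and the density is at least $cf$.

Let $\mathcal C$ denote convolution with the law of $\epsilon$, and put
$$\|F\|_*^2=\int\frac{\{\mathcal C(fF)\}^2}{\mathcal Cf}.$$
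Let $\mathsf p$ be the density of the observation $(D,Y,W)$ under (A.5). For $F=F(x,y,w)$, write $[F]=\mathcal C(fF/4)/\mathsf p$. If $\sum_{x,y}F=0$, then under $\mathsf p$,
$$E[F]=0,\qquad E([F]^2)\le C\max_{x,y}\|F(x,y,\cdot)\|_*^2. \tag{A.6}$$

It suffices to find two mixtures of sample distributions from the class that are at total variation distance at most $1/2$, and on which $\theta(0)$ takes two fixed values at least $c\delta$ apart. Any test between them then has error probabilities summing to at least $1/2$. Below, $c_*>0$ is a small constant and $\partial^{[J]}=\partial_1^J\cdots\partial_d^J$.

*Step 2: the case $\kappa=\kappa_1$.* Take an integer $J\ge\alpha$ and $H\in C_c^\infty$ with $\partial^{[J]}H(0)=1$. With $r=g=0$ and $h=\delta^{1/p}$, compare $\theta=0$ with $\theta(w)=c_*\delta(\partial^{[J]}H)(w/h)$. Both belong to $\mathcal H(p,L)$. Apply Lemma 4 with $(h,1)$ in place of $(\eta,h)$ and with a fixed cutoff equal to one near zero. By (A.6), the $\chi^2$ divergence for one observation is at most $Cc_*^2\delta^2h^{2\alpha+d}=Cc_*^2/n$. This proves the claim.

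*Step 3: a family for $\kappa>\kappa_1$.* In this case $s<p$. Put $h=\delta^{1/p}$ and $\eta=\delta^{1/s}$. Choose an integer $J\ge1$ with $J(1-s/p)\ge\alpha$, so that $(\eta/h)^J\le\eta^\alpha$. Take $\psi$ and $\Lambda$ from Lemma 5. Let $\chi(w)=\chi_0(w/h)$, where $\chi_0$ is smooth, is supported in the unit ball, and has $\chi_0(0)=1$.

Let $I$ be the set of $j\in\Lambda$ for which the support of $\psi(\cdot/\eta-j)$ meets that of $\chi$. Then $|I|\le C(h/\eta)^d$. For independent phases $\vartheta_j$, uniform on $[0,2\pi]$, define
$$\Psi_j(w)=\chi(w)\,\mathrm{Re}\{e^{i\vartheta_j}\psi(w/\eta-j)\},\qquad\Psi=\sum_{j\in I}\Psi_j,\qquad\dot\Psi_j=\frac{\partial\Psi_j}{\partial\vartheta_j}.$$
Note that $\Psi_j=-\partial\dot\Psi_j/\partial\vartheta_j$. The supports are disjoint, so Lemma 5 gives
$$\Psi^2-\frac{\chi^2}2=\frac{\chi^2}2\Big\{(\partial^{[J]}H_3)(\cdot/\eta)+\sum_j\mathrm{Re}\big(e^{2i\vartheta_j}\psi^2(\cdot/\eta-j)\big)\Big\},$$
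$$\Psi\dot\Psi_j=-\frac{\chi^2}2\,\mathrm{Im}\big(e^{2i\vartheta_j}\psi^2(\cdot/\eta-j)\big).$$
Both $\psi$ and $\psi^2$ have the form $\partial^{[J]}H$ with $H\in C_c^\infty$, and the lattice translates of such an $H$ have bounded overlap. Lemma 4 therefore gives, for all phases and all real $t_j$,
$$\|\Psi\|_*^2+\|\Psi^2-\chi^2/2\|_*^2\le C\eta^{2\alpha}h^d, \tag{A.7}$$
$$\Big\|\sum_jt_j\dot\Psi_j\Big\|_*^2+\Big\|\sum_jt_j\Psi\dot\Psi_j\Big\|_*^2\le C\eta^{2\alpha+d}\sum_jt_j^2. \tag{A.8}$$
The same bounds hold if the functions inside the norms are multiplied by $\chi^2$.

For $\lambda\in[0,1]$, set
$$r=A\Psi,\qquad g=B\Psi,\qquad\theta=-AB\chi^2/2,$$
where $(A,B)=c_*(\eta^b,\lambda\eta^a)$ if $a\ge b$, and $(A,B)=c_*(\lambda\eta^b,\eta^a)$ otherwise. Then $AB=\lambda c_*^2\delta$ and $\theta(0)=-\lambda c_*^2\delta/2$. Derivatives of order $l$ of $\Psi$ and $\chi^2$ are $O(\eta^{-l})$ and $O(h^{-l})$, respectively. Hence Assumption M holds for all $\lambda$ and all phases when $c_*$ is small.

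The density (A.5) becomes
$$\frac f4\big\{1+G\Psi+xy\lambda c_*^2\delta(\Psi^2-\chi^2/2)\big\},\qquad G=xA+y(B-A^2B\chi^2/2).$$
Both $G$ and $G_\lambda=\partial G/\partial\lambda$ are linear combinations of $1$ and $\chi^2$. Their coefficients are $O(c_*\eta^m)$ and $O(c_*\eta^{s-m})$, respectively.

Let $\mathsf P=\prod_{i=1}^n\mathsf p(o_i)$ be the density of the sample, and let $\bar{\mathsf P}_\lambda=E_\vartheta\mathsf P$. We have
$$\partial_\lambda\mathsf P=\mathsf P\sum_i[G_\lambda\Psi](o_i)+\mathsf P\sum_i[xyc_*^2\delta(\Psi^2-\chi^2/2)](o_i). \tag{A.9}$$
It remains to prove that $\int|\partial_\lambda\bar{\mathsf P}_\lambda|\le Cc_*$ uniformly in $\lambda$. Integration over $\lambda$ then bounds the distance between $\bar{\mathsf P}_0$ and $\bar{\mathsf P}_1$.

*Step 4: the case $\kappa=\kappa_2$.* By (A.6), (A.7) and the Cauchy–Schwarz inequality,
$$\Big(\int|\partial_\lambda\mathsf P|\Big)^2\le Cc_*^2n\,\eta^{2(s-m)+2\alpha}h^d=Cc_*^2n\delta^{\kappa_2}=Cc_*^2.$$
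Averaging over the phases gives the claim.

*Step 5: the case $\kappa=\kappa_3$.* The squared $L^1$ norm of the second term in (A.9) is at most
$$Cc_*^4n\delta^2\eta^{2\alpha}h^d=Cc_*^4\,\delta^{1+d/(2p)-d/(2s)}\le Cc_*^4,$$
by (1.2). The first term equals
$$\sum_i\sum_{j\in I}\mathcal C(fG_\lambda\Psi_j/4)(o_i)\prod_{i'\ne i}\mathsf p(o_{i'}).$$
In the $j$th summand, substitute $\Psi_j=-\partial\dot\Psi_j/\partial\vartheta_j$ and integrate by parts in $\vartheta_j$. Periodicity removes the boundary terms. The average of the first term over the phases is therefore
$$E_\vartheta\Big\{\mathsf P\sum_{i\ne i'}\sum_{j\in I}\mathsf u_j(o_i)\mathsf v_j(o_{i'})\Big\},\qquad\mathsf u_j=[G_\lambda\dot\Psi_j],\quad\mathsf v_j=[G\dot\Psi_j+2xy\lambda c_*^2\delta\Psi\dot\Psi_j]. \tag{A.10}$$

Fix the phases. Under $\mathsf p$, the vectors $(\mathsf u_j)$ and $(\mathsf v_j)$ are centred. By (A.6) and (A.8), their covariance matrices satisfy
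$$\mathrm{tr}\,\Sigma_{\mathsf u}\le Cc_*^2h^d\eta^{2(s-m)+2\alpha},\qquad\lambda_{\max}(\Sigma_{\mathsf v})\le Cc_*^2\eta^{2m+2\alpha+d}.$$
The sum in (A.10) is a degenerate U-statistic under $\mathsf P$. Its second moment is at most
$$2n^2\,\mathrm{tr}(\Sigma_{\mathsf u}\Sigma_{\mathsf v})\le Cc_*^4n^2h^d\eta^{2s+4\alpha+d}=Cc_*^4(n\delta^{\kappa_3})^2=Cc_*^4.$$
Apply the Cauchy–Schwarz inequality for fixed phases and then average. This shows that (A.10) has $L^1$ norm at most $Cc_*^2$, as required. $\square$

**A.3. Proof of Corollary 1.** The inequalities in (1.3) are equivalent to $\kappa_2\le\kappa_1$ and $\kappa_3\le\kappa_1$. Under (1.2), the claim thus follows from Theorem 1.

If (1.2) fails, so does (1.3). Choose $b'>b$ with $1/(a+b')=1/p+2/d$. For small $c_*$, the distributions constructed in Section A.2 for $(p,a,b')$ also belong to the class for $(p,a,b)$. For $(p,a,b')$ we have $\kappa_3=\kappa_1+4\alpha/d>\kappa_1$. Hence the oracle rate is unattainable. $\square$

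**A.4. Proof of Theorem 2 (i).** Here $v_n=n^{-1/2}\eta^{-d}\to0$. The bound (A.2) and Step 4 of Section A.1 are unchanged. In Step 3, bound $T_1$, $T_2$ and $T_3$ by the second inequality of Lemma 1. This gives
$$\hat\theta(0)-\theta(0)=O_p(h^p+\eta^s+n^{-1/4}h^{-d/2}),$$
which is the stated rate. $\square$

**A.5. Proof of Theorem 2 (ii).** Use the submodel (A.5), with $\eta=\frac12(\mu_1/\log n)^{1/\gamma}$. Let $\chi$ be a fixed real Schwartz function with compact spectrum and $\chi(0)=1$. Compare $r=g=\theta=0$ with each of the alternatives
$$r=g=0,\qquad\theta=c_*\eta^p\chi\cos(w_1/\eta),$$
and
$$r=c_*\eta^b\chi\cos(w_1/\eta),\qquad g=c_*\eta^a\chi\cos(w_1/\eta),\qquad\theta=-c_*^2\eta^s\chi^2/2.$$
Both satisfy Assumption M. In the second, $\theta+rg=c_*^2\eta^s\chi^2\cos(2w_1/\eta)/2$.

Let $F$ be any of $r$, $g+r\theta$ and $\theta+rg$ under either alternative. Since $f$ and $\chi$ have compact spectra, the functions $w^jfF$ with $j\in\{0,1\}^d$ have spectra in $|t_1|\ge1/(2\eta)$. Their $L^2$ norms are bounded. By Lemma 3 and (A.6), the $\chi^2$ divergence for one observation is at most $Ce^{-2\mu_1(2\eta)^{-\gamma}}=Cn^{-2}$. The two alternatives move $\theta(0)$ by multiples of $\eta^p$ and $\eta^s$, and the result follows. $\square$

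## APPENDIX B. PROOFS FOR SECTION 3

**B.1. Proof of Theorem 3 (i).** Condition on the reserved group. Each estimated elementary moment has the form $S+\zeta+\xi$, where $\zeta$ is its conditional bias and $\xi$ is conditionally centred. Since $|\hat\varphi|^{-2}\le2/\rho_0$, Lemma 1 holds conditionally for the $\xi$'s.

The function $\zeta$ has spectrum in $[-1/\eta,1/\eta]$, and $|\zeta^{\rm ft}|\le C|F_V^{\rm ft}|\,|\varphi/\hat\varphi-1|$. Lemma 6 and Assumption R (3) give
$$E\int(1+|t|)^{-2\alpha}|\zeta^{\rm ft}(t)|^2dt\le C/n.$$
There are finitely many elementary moments. So, with probability at least $1-C/C'$, all these integrals are at most $C'/n$. We work on this event and let constants depend on $C'$. The Plancherel identity and the Cauchy–Schwarz inequality yield
$$\Big|\int G\zeta\Big|^2\le\frac Cn\|G\|_{\alpha,\eta}^2,\qquad\|\zeta\|_2^2\le\frac{C\Phi_n}n,\qquad\|\zeta\|_\infty^2\le Cv_n. \tag{B.1}$$

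We claim that Lemma 1 holds conditionally with each $\xi$ replaced by $\xi+\zeta$. Its first and third inequalities follow directly from (B.1). For the second, expand the product. In a term containing some $\xi$, absorb the $\zeta$'s into $G$ using the last bound in (B.1). In the remaining term, use
$$\Big|\int G\zeta_1\cdots\zeta_l\Big|\le\|G\|_2\|\zeta_1\|_2\prod_{i\ge2}\|\zeta_i\|_\infty.$$
This proves the claim.

Section A.1 uses the estimation errors only through Lemma 1 and the independence of the groups. It therefore applies conditionally on this event. Taking $C'$ large completes the proof. $\square$

**B.2. Proof of Theorem 3 (ii).** In Section A.2, take $f$ to be the standard normal density, and fix the error law by
$$\varphi(t)=\tfrac12(1+t^2)^{-\alpha/2}+\tfrac12(1+|t|)e^{-|t|}.$$
This is a mixture of the law of a difference of two gamma variables and the law with density $2/\{\pi(1+x^2)^2\}$. The functions $\varphi,\varphi',\varphi''$ are $O((1+|t|)^{-\alpha})$, and Assumption R (1) holds. Assumption R (2) also holds, because the measure appearing there has the integrable Fourier transform $(\varphi-\varphi'')\overline\varphi$.

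The observation operator is now
$$\mathcal CF(x,x')=\int F(w)f_\epsilon(x-w)f_\epsilon(x'-w)dw.$$
Restricting the integral to $|w|\le1$ gives $\mathcal Cf(x,x')\ge c(1+x^2)^{-2}(1+x'^2)^{-2}$. The Fourier transform of $\mathcal CF$ is $F^{\rm ft}(t+t')\varphi(t)\varphi(t')$. By the Plancherel identity and the Leibniz rule,
$$\|F\|_*^2\le C\sum_{j=0}^4\iint\frac{|(w^jfF)^{\rm ft}(t+t')|^2}{(1+|t|)^{2\alpha}(1+|t'|)^{2\alpha}}dt\,dt'\le C\sum_{j=0}^4\int\frac{|(w^jfF)^{\rm ft}(t)|^2}{(1+|t|)^{2\alpha}}dt,$$
where the last step uses $\alpha>1/2$. This bound replaces Lemma 3 in the proof of Lemma 4. The rest of Section A.2 applies without change. $\square$

**B.3. Proof of Theorem 3 (iii).** If $m>\alpha+1/2$, then (1.3) holds and $\kappa=\kappa_1$. The lower bound in (ii) then uses only Step 2 of Section A.2. There, each $F_V$ is $0$, $f$ or $f\theta$. The function $f\theta$ is supported in $[-1,1]$ and belongs to $\mathcal H(p,Cc_*)$ with $p>\alpha+1/2$. Hence Assumption R (3) holds for both hypotheses. Part (i) gives the matching upper bound. $\square$

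## APPENDIX C. LEMMAS

**Lemma 1.** *Suppose that Assumption M (1) holds and that $|\varphi|^{-2}\le C\Phi_n$ on $|t|\le1/\eta$. Let $\xi_1,\dots,\xi_l$ be centred estimators of elementary moments from distinct groups. For every bounded, compactly supported, nonrandom $G$,*
$$E\xi_1(u)^2\le Cv_n,\qquad E\Big(\int G\xi_1\cdots\xi_l\Big)^2\le C\frac{\Phi_n}nv_n^{l-1}\|G\|_2^2.$$
*If $|\varphi(t)|\ge c(1+|t|)^{-\alpha}$, then also $E(\int G\xi_1)^2\le Cn^{-1}\|G\|_{\alpha,\eta}^2$.*

*Proof.* The measure $A\mapsto E[V^21\{W\in A\}]$ is the convolution of a bounded function with the law of $\epsilon$, so it has a bounded density. Thus $E\xi_1(u)^2\le C\|\mathbb K_j\|_2^2/N\le Cv_n$.

The integral $\int G\xi_1\cdots\xi_l$ is an average over $N^l$ tuples containing one observation from each group. Its summands are centred in each argument and are therefore uncorrelated. Centring does not increase their second moments. Hence
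$$E\Big(\int G\xi_1\cdots\xi_l\Big)^2\le\frac C{N^l}\int\Big\{\int G(u)\prod_{i=1}^l\mathbb K_{j_i}(x_i-u)du\Big\}^2dx\le\frac C{n^l}\int_{\max_i|t_i|\le1/\eta}\frac{|G^{\rm ft}(t_1+\dots+t_l)|^2}{\prod_i|\varphi(t_i)|^2}dt,$$
by the Plancherel identity. Integrating first over $t_1$ gives the second inequality. Taking $l=1$ gives the third. $\square$

**Lemma 2.** *Use the bandwidths of Theorem 1. Let $F$ be bounded by $C$ on $|u|\le h$. Suppose that, for each $\tau\in[1,1/\eta]$, there is a function $F_\tau$ on $\mathbb R^d$, bounded by $C$ and with spectrum in $|t|\le\tau/2$, such that $|F-F_\tau|\le C\tau^{-m}$ on $|u|\le h$. Let $\chi_h=h^{-d}\chi(\cdot/h)$ for a fixed smooth $\chi$ supported in the unit ball. Then*
$$\|\chi_hF\|_{\alpha,\eta}^2\le Ch^{-d}(h^{-2\alpha}+\eta^{2(m-\alpha)}).$$

*Proof.* The Plancherel identity settles the case $\alpha=0$, and it also bounds the contribution of $|t|\le1/h$. For $1/h\le\tau\le1/\eta$, let $\chi_{h,\tau}$ be the part of $\chi_h$ with frequencies $|t|\le\tau/2$. Write
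$$\chi_hF=\chi_h(F-F_\tau)+(\chi_h-\chi_{h,\tau})F_\tau+\chi_{h,\tau}F_\tau.$$
The last term has spectrum in $|t|\le\tau$. Since $\chi^{\rm ft}$ decays rapidly,
$$\int_{|t|>\tau}|(\chi_hF)^{\rm ft}|^2\le Ch^{-d}\{\tau^{-2m}+(h\tau)^{-2\alpha-2}\}.$$
Multiply by $\tau^{2\alpha}$ and sum over $\tau=2^i/h\le1/\eta$. The sums are geometric unless $m=\alpha>0$. In that case the first sum is $O(\log n)=O(h^{-2\alpha})$. $\square$

**Lemma 3.** *Let $f$ be the product density defined by (A.4), and put $\varphi_+(t)=\prod_l\{|\varphi_l(t_l)|+|\varphi_l'(t_l)|\}$. Under Assumption OS or SS, every Schwartz function $F$ satisfies*
$$\|F\|_*^2\le C\sum_{j\in\{0,1\}^d}\int\varphi_+(t)^2|(w^jfF)^{\rm ft}(t)|^2dt.$$

*Proof.* Some bounded cube has positive probability under the law of $\epsilon$. Hence $\mathcal Cf(w)\ge c\prod_l(1+w_l^2)^{-1}$, and so $\|F\|_*^2\le C\sum_{j\in\{0,1\}^d}\|w^j\mathcal C(fF)\|_2^2$. Apply the Plancherel identity and the Leibniz rule to $(fF)^{\rm ft}\varphi$. $\square$

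**Lemma 4.** *Suppose that Assumption OS holds and that $f$ is as in Lemma 3. Let $0<\eta\le h\le1$, and let $J\ge\alpha$ be an integer with $(\eta/h)^J\le\eta^\alpha$. Let $\chi$ be smooth and supported in the unit ball, with $|\partial^j\chi|\le Ch^{-|j|}$ for $|j|\le dJ$. For every smooth real $H$,*
$$\|\chi\cdot(\partial^{[J]}H)(\cdot/\eta)\|_*^2\le C\eta^{2\alpha}\max_{j\in\{0,J\}^d}\int_{\mathrm{supp}\,\chi}|(\partial^jH)(w/\eta)|^2dw.$$

*Proof.* Apply Lemma 3 and absorb the fixed smooth factors $w^jf$ into $\chi$. It then suffices to bound $\int\prod_l(1+|t_l|)^{-2\alpha_l}|F^{\rm ft}(t)|^2dt$ for $F=\chi\cdot(\partial^{[J]}H)(\cdot/\eta)$.

Partition the frequencies according to the set $\mathcal I=\{l:|t_l|\le1/\eta\}$. For $l\notin\mathcal I$, we have $(1+|t_l|)^{-\alpha_l}\le\eta^{\alpha_l}$. Put $H_{\mathcal I}=(\prod_{l\notin\mathcal I}\partial_l^J)H$, and integrate by parts $J$ times in each coordinate $l\in\mathcal I$. This expresses $F^{\rm ft}(t)$ as a finite sum of constant multiples of
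$$\prod_{l\in\mathcal I}(\eta t_l)^{J-j_l}(\eta/h)^{j_l}\cdot\{h^{|j|}(\partial^j\chi)H_{\mathcal I}(\cdot/\eta)\}^{\rm ft}(t),$$
where $0\le j_l\le J$ for $l\in\mathcal I$ and $j_l=0$ otherwise. The $l$th factor of the product is bounded in modulus by
$$(\eta|t_l|)^J+(\eta/h)^J\le2\eta^{\alpha_l}(1+|t_l|)^{\alpha_l}.$$
The Plancherel identity completes the proof. $\square$

**Lemma 5.** *For each integer $J\ge1$, there are a complex function $\psi\in C_c^\infty(\mathbb R^d)$ and a lattice $\Lambda\subset\mathbb Z^d$ with the following properties.*

*(i): The translates $\psi(\cdot-j)$, $j\in\Lambda$, have disjoint supports.*

*(ii): $\psi=\partial^{[J]}H_1$ and $\psi^2=\partial^{[J]}H_2$ for some $H_1,H_2\in C_c^\infty$.*

*(iii): $\sum_{j\in\Lambda}|\psi(\cdot-j)|^2=1+\partial^{[J]}H_3$ for some smooth periodic $H_3$.*

*Proof.* We use Prouhet's (1851) digit construction. Define $e_0,\dots,e_{4^J-1}$ by
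$$\sum_je_jx^j=\prod_{l=0}^{J-1}\big(1+ix^{4^l}-x^{2\cdot4^l}-ix^{3\cdot4^l}\big).$$
By uniqueness of base four expansions, $|e_j|=1$ and
$$\sum_je_j^2x^j=\prod_{l=0}^{J-1}\big(1-x^{4^l}+x^{2\cdot4^l}-x^{3\cdot4^l}\big).$$
Both polynomials have a zero of order at least $J$ at $x=1$.

Take a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$, and put $\psi_1(x)=2^{-J}\sum_je_j\chi(x-2j)$. The summands have disjoint supports. Hence the Fourier transforms of $\psi_1$ and $\psi_1^2$ vanish to order $J$ at zero, and both functions are $J$th derivatives of functions in $C_c^\infty$. Also $\sum_{j\in\mathbb Z}|\psi_1(x-j)|^2=1$, so $\int|\psi_1|^2=1$. The support of $\psi_1$ has diameter less than $B=2\cdot4^J$.

Put $N_0=B^d+1$, and define
$$\psi(x)=N_0^{1/2}\prod_l\psi_1(x_l),\qquad\Lambda=\{j\in\mathbb Z^d:j_1+Bj_2+\dots+B^{d-1}j_d\equiv0\ (\mathrm{mod}\ N_0)\}.$$
Property (ii) is immediate. If $j\ne0$ and all $|j_l|<B$, the sum defining $\Lambda$ is nonzero and has modulus less than $N_0$. Such a $j$ is not in $\Lambda$, which proves (i).

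The sum in (iii) has period $N_0$ in each coordinate. Since $B$ and $N_0$ are coprime, fixing all coordinates of $j\in\Lambda$ except $j_l$ leaves $j_l$ ranging over one residue class modulo $N_0$. The average of the sum over a period in $x_l$ is therefore one, whatever the other coordinates are. After subtracting one, its Fourier series contains only frequencies whose coordinates are all nonzero. Termwise integration gives $H_3$. $\square$

**Lemma 6.** *In the setting of Section 3, under Assumption R (1)-(2),*
$$E|\varphi(t)/\hat\varphi(t)-1|^2\le Cn^{-1}(1+|t|)^{4\alpha+1}\qquad\text{for all }t.$$

*Proof.* By symmetry, take $t\ge0$. Since $\rho\ge\rho_0$, we have $|\hat\rho-\rho|\le|\bar\rho-\rho|$. Therefore
$$|\varphi/\hat\varphi-1|\le2|\bar\rho-\rho|/\rho_0+\min\{2,|\hat\Theta-\Theta|\}.$$
The first term has second moment at most $C(1+t)^{4\alpha}/n$.

Let $\bar x$ be the average of $W-EW$ in the reserved group. Let $\bar y(v)$ be the average of $\{W-EW-\Theta'(v)\}\cos(v\Delta)$. By (3.1) and $|\Theta'|\le L$, both are centred with variance $O(1/n)$. Direct calculation gives
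$$\frac{\hat\mu}{\hat\rho}-\Theta'=\frac{\bar y}\rho-\bar x+\mathcal R,\qquad\mathcal R=\frac{\bar y(\rho-\hat\rho)}{\rho\hat\rho}+\frac{(\Theta'-\bar x)(\bar\rho-\hat\rho)}{\hat\rho}.$$
If $\bar\rho\ne\hat\rho$, then $|\bar\rho-\rho|\ge\rho_0/2$. Consequently
$$|\bar\rho-\hat\rho|\le\min\{|\bar\rho-\rho|,\ 2|\bar\rho-\rho|^2/\rho_0\}.$$
It follows that $E|\mathcal R|\le C/(n\rho_0^2)$, and so $E\int_0^t|\mathcal R|\le C(1+t)^{4\alpha+1}/n$.

Next, $\int_0^t\bar y/\rho$ is an average of independent centred copies of $(W-EW)G_1(\Delta)-G_2(\Delta)$, where
$$G_1(x)=\int_0^t\frac{\cos(vx)}{\rho(v)}dv,\qquad G_2(x)=\int_0^t\frac{\Theta'(v)\cos(vx)}{\rho(v)}dv.$$
By Assumption R (2), the independence of $W^*$ and $(\epsilon,\epsilon^r)$, and the Plancherel identity, its variance is at most
$$\frac Cn(\|G_1\|_2^2+\|G_2\|_2^2)\le\frac Cn\int_0^t\rho^{-2}\le\frac Cn(1+t)^{4\alpha+1}.$$
Also $E(t\bar x)^2\le Ct^2/n$. Combining these bounds with the inequality $\min\{2,|x+y|\}^2\le2x^2+4|y|$ proves the lemma. $\square$
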